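# Tight Regret Bounds for High-Dimensional Quantum Online Convex Optimization with a Shared Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Yang, Zhang and Li showed that, for a single player in online convex optimization, $O(1)$ queries per round to a quantum zeroth-order oracle give the same regret as a first-order oracle. We determine how far this equivalence extends when $N$ players share the oracle, as in a game: a query takes all $N$ decisions and returns all $N$ losses. Let $\chi\le N-1$ bound the total squared influence of one player's decision on the other players' losses. With $k$ queries per round, put $\kappa=1+\chi/k$.

(i) For convex Lipschitz losses, quantum players who do not communicate achieve expected regret $O(\sqrt{\kappa T})$ in every dimension $n$. This is optimal against a completely adaptive adversary on a ball of dimension $n\ge 8(\chi+3)$, for $T\ge\kappa$. The lower bound allows central control, quantum memory and arbitrary precision. Matching first-order regret can therefore require $\Omega(N)$ quantum queries per round.

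(ii) For strongly convex losses, in the same dimensions and against the same type of adversary, the optimal regret on a suitable ball is $\Theta(\kappa\log T)$ for $T\ge\max\{2,\kappa^2\}$.

The main tool is a Fourier decay estimate for a Gaussian matrix conditioned on the outcome of a quantum matrix–vector algorithm.

## 1. Introduction

Jordan's algorithm [1] extracts a whole gradient from one quantum evaluation of a function. It underlies the quantum algorithms for general convex optimization [2,3,4]. He, Yang, Zhang and Li [5] brought it to the online setting. With $O(1)$ queries per round they obtained regret $O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex losses. They concluded that a quantum zeroth-order oracle can replace a classical first-order oracle.

These rates cannot be improved, since they are optimal even with full information. What remains is to find how widely the replacement is valid. A principal use of regret bounds against adaptive adversaries is learning in games, where a player's environment contains other learners. First-order algorithms can be run side by side in a game with no loss. We show that quantum zeroth-order algorithms cannot, and in high dimension we determine the loss up to a constant factor.

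### 1.1 Online convex optimization with several players

There are $N$ players and a compact convex set $\mathcal K\subset\mathbb R^n$ with nonempty interior and diameter $D$. In round $t$ the players commit to $x_t=(x_t^1,\dots,x_t^N)\in\mathcal K^N$. The adversary is *completely adaptive*, as in [5]: it sees $x_t$ and then chooses losses $f_t^1,\dots,f_t^N:\mathcal K^N\to\mathbb R$. Each $f_t^p$ is convex, or $\alpha$-strongly convex, in $x^p$. The individual and average regrets are

$$R^p=\sum_{t=1}^T f_t^p(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^T f_t^p(u,x_t^{-p}),\qquad \bar R=\frac1N\sum_pR^p .$$

In a given round, let $G_{qp}$ be the Lipschitz constant of $f_t^q$ in $x^p$, uniformly over the other decisions. We assume that in every round

$$G_{qp}\le G\ \text{ for all }q,p,\qquad \sum_{q\ne p}G_{qp}^2\le\chi G^2\ \text{ for all }p. \tag{1}$$

We call $\chi\in[0,N-1]$ the *crosstalk*. For $\chi=N-1$ the second condition is automatic. For $N=1$ this is the problem of [5].

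### 1.2 Related work

We group earlier work by feedback. Table 1 compares the rates.

**First-order oracles.** A player who receives a subgradient of its own loss achieves regret $O(DG\sqrt T)$ [6], or $O(\alpha^{-1}G^2\log T)$ under strong convexity [7], whatever the others do. Abernethy, Bartlett, Rakhlin and Tewari [8] gave matching lower bounds.

**Classical zeroth-order oracles.** For one player, multi-point feedback was introduced in [9]. The rate $\sqrt{nT/k}$ is due to Duchi, Jordan, Wainwright and Wibisono [10] and to Shamir [11]. In the standard model for games, all players perturb their decisions at once and each observes its own loss [12]. Our oracle is the quantum, multi-point version of that model.

**Quantum zeroth-order oracles.** The approach of [5] has been extended to exp-concave losses [13] and to offline gradient and mirror descent methods [14]. Those works query one scalar loss. To our knowledge, the shared quantum oracle has not been studied.

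**Quantum matrix–vector oracles.** For linear losses, a shared query is a matrix–vector product. Childs, Hung and Li [15] proved quantum lower bounds for such queries over finite fields. Childs [16] and Augustino et al. [17] recently obtained nearly linear lower bounds over the reals, with applications to convex optimization. The principle that few queries produce only low-rank Fourier frequencies comes from these works. For regret we need hardness at *constant relative accuracy* in each player's gradient, which we obtain from a new quantitative form of this principle.

| Paper | Feedback per round | Convex | Strongly convex |
|---|---|---|---|
| [6,7,8] | Own subgradient | $\Theta(\sqrt T)$ | $\Theta(\log T)$ |
| [5] | $O(1)$ quantum queries, $N=1$ | $O(\sqrt T)$ | $O(\log T)$ |
| This work | $k$ shared quantum queries | $\Theta(\sqrt{\kappa T})$ | $\Theta(\kappa\log T)$ |
| This work | $k\ge2$ shared classical queries | $\Theta(\sqrt{\kappa_cT})$ | $\Theta(\kappa_c\log T)$ |

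*Table 1. Average regret against a completely adaptive adversary, omitting $D,G,\alpha$. Here $\kappa=1+\chi/k$ and $\kappa_c=1+n(1+\chi)/k$. Our lower bounds are for balls with $n\ge8(\chi+3)$ and sufficiently long horizons, as specified in Theorems 1–3.*

### 1.3 Problem setting and our contributions

After committing to $x_t$, the players may make $k\ge1$ calls to

$$Q_{f_t}:\ |x^1,\dots,x^N\rangle|v^1,\dots,v^N\rangle\mapsto|x^1,\dots,x^N\rangle|v^1+f_t^1(x),\dots,v^N+f_t^N(x)\rangle .$$

They know $\mathcal K,G,N,\chi,T$ and $\alpha$, but not the individual $G_{qp}$.

In our algorithm, player $p$ acts only on the registers $x^p$ and $v^p$. Arithmetic is fixed-point with modular addition and a sufficiently long word.

In our lower bounds, one quantum computer of arbitrary finite size controls all players and keeps its memory between rounds. A query may be any unitary

$$\sum_i|i\rangle\langle i|\otimes U_i\big(f_t(x_{(i)})\big). \tag{2}$$

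Here $(x_{(i)})$ is a finite list of points and the $U_i$ are measurable families of unitaries. Both may depend on classical randomness and earlier measurement outcomes. This covers every precision and rounding rule, as well as inverse and controlled calls.

The difficulty is visible with two players. If both run Jordan's algorithm with the same parameters, their phases multiply. Each then measures the derivative of the *total* loss with respect to its own decision. Take the prisoner's dilemma

$$\mathcal K=[0,1],\qquad f^1=\tfrac12x^1-x^2,\qquad f^2=\tfrac12x^2-x^1 .$$

Each player's own derivative is $1/2$, but each measures $-1/2$. Gradient descent leads both to cooperate, and both have regret $(\frac12-o(1))T$.

We prove the following.

- **(i)** For convex losses, every player can achieve expected regret $O(DG\min\{T,\sqrt{\kappa T}\})$. On a ball with $n\ge8(\chi+3)$, a completely adaptive adversary forces this order of average regret using linear losses (Theorem 1).
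- **(ii)** For $\alpha$-strongly convex losses and $T\ge2$, every player can achieve $O(\kappa\alpha^{-1}G^2\log T)$. This is optimal on the ball of radius $G/(4\alpha)$ when $n\ge8(\chi+3)$ and $T\ge\kappa^2$ (Theorem 2).
- **(iii)** With $k\ge2$ classical queries and $n\ge8(\chi+3)$, the same statements hold for average regret with $\kappa_c$ in place of $\kappa$ (Theorem 3).

Thus, in high dimension, first-order regret costs $\Theta(1+\chi)$ quantum queries per round and $\Theta(n(1+\chi))$ classical ones. Quantum queries remove the factor due to dimension and leave the factor due to crosstalk.

The algorithm multiplies each player's phase by a private random sign, as in stochastic estimation of a matrix diagonal [18]. The lower bound is the main work. Counting information does not suffice, because one query can return $Nn$ numbers, as many as all the players need together. We instead move to the Segal–Bargmann representation. There a symmetry argument reduces an extremal problem over quantum amplitudes to functions of a few fixed columns of the loss matrix. We convert the resulting query bound into regret by running the orthogonal adversary of [8] in blocks, a device familiar from delayed feedback [19].

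Section 2 treats quantum oracles and Section 3 classical ones. Appendix A collects notation and standard facts. Appendix B proves the lemmas and Theorem 3.

## 2. Online convex optimization with shared quantum zeroth-order oracles

### 2.1 Algorithm

For the upper bounds, rescale so that $D=G=1$. Strong convexity then forces $\alpha\le2$, and $\alpha=0$ denotes the general convex case. Put

$$r=\frac1{NT},\qquad\theta=\frac1{nN^2T},$$

and let $L\ge8nT/\theta^2$ be a power of two. Fix an axis-parallel cube $C_0\subset\mathcal K$. The cube

$$C_t^p=x_t^p+r(C_0-x_t^p)=o_t^p+[0,hL]^n$$

lies in $\mathcal K$ and within distance $r$ of $x_t^p$. This equation defines $o_t^p$ and the common step $h$.

**Algorithm 1: Signed quantum subgradient descent (player $p$).** Start at any $x_1^p\in\mathcal K$. In round $t$:

1. Play $x_t^p$.
2. For each of the $k$ oracle calls, independently:
   - Draw $\sigma_p\in\{\pm1\}$ and $y^p\in o_t^p+[0,h]^n$ uniformly.
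   - Prepare the uniform superposition of the points $y^p+hz$, for $z\in\{0,\dots,L-1\}^n$.
   - Prepare the value register in the Fourier state for which adding $v$ gives the phase $e^{i\sigma_p\theta v/h}$.
   - After the call, apply the inverse Fourier transform to each coordinate of $z$ and measure, obtaining $w_1,\dots,w_n$.
   - Record the vector $\hat g$ with $\hat g_j=\sigma_p\theta^{-1}\sin(2\pi w_j/L)$.
3. Let $\tilde g_t^p$ be the average of the recorded vectors. Let $x_{t+1}^p$ be the projection of $x_t^p-\eta_t\tilde g_t^p$ onto $\mathcal K$.

**Lemma 1.** *Condition on the past and on $f_t$, and let $\bar g_t^p=\mathbb E\tilde g_t^p$. Then $\|\bar g_t^p\|\le2$ and $\mathbb E\|\tilde g_t^p-\bar g_t^p\|^2\le2\kappa$. Moreover, for all $u\in\mathcal K$,*

$$f_t^p(u,x_t^{-p})\ge f_t^p(x_t)+\langle\bar g_t^p,u-x_t^p\rangle+\frac\alpha2\|u-x_t^p\|^2-\frac5T .$$

### 2.2 The adversary

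Let $\delta_\ell(Z)$ be the Frobenius distance from a matrix $Z$ to the complex matrices of rank at most $\ell$. Let $\mu$ be the measure on $\mathbb C^{m\times m}$ with density $\pi^{-m^2}e^{-\|Z\|_F^2}$.

The first lemma is immediate for a function of $\ell$ fixed columns. Its content is that sums of such functions, in different bases and with arbitrary cancellation, obey the same bound.

**Lemma 2.** *Let $0\le\ell\le m$. Let $\Phi$ be a finite sum of functions $Z\mapsto H(ZX)$, with $H$ entire and $X\in\mathbb C^{m\times\ell}$. Then*

$$\int|\Phi|^2e^{\delta_\ell(Z)^2/2}\,d\mu\le2^{m^2}\int|\Phi|^2\,d\mu .$$

Say that $\psi:\mathbb R^{m\times d}\to\mathbb C$ has *order $\ell$* if it is a finite sum of terms $\phi(AX)$, with $\phi$ bounded and measurable and $X\in\mathbb R^{d\times\ell}$. Amplitudes after $\ell$ matrix–vector queries have this form.

**Lemma 3.** *Let $0\le\ell\le m\le d$, and let $A\in\mathbb R^{m\times d}$ have independent standard Gaussian entries. If $\psi$ has order $\ell$, then for every $\Xi\in\mathbb R^{m\times d}$,*

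$$\Big|\mathbb E\big[|\psi(A)|^2e^{i\langle\Xi,A\rangle}\big]\Big|\le2^{m^2}e^{-\delta_{2\ell}(\Xi)^2/8}\;\mathbb E|\psi(A)|^2 .$$

The prefactor depends on neither $d$ nor the precision of the queries.

Now take $d=mn$, and write row $q$ of $A$ as $(a_{q1},\dots,a_{qm})$ with $a_{qp}\in\mathbb R^n$. In the game with losses $x\mapsto Ax$, the players' own gradients are the diagonal blocks $a_{pp}$.

**Lemma 4.** *Let $n\ge8(m+2)$, and let $A\in\mathbb R^{m\times mn}$ be standard Gaussian. Suppose a quantum algorithm makes at most $m/4$ queries of the form (2) to $x\mapsto Ax$. Suppose it outputs affine subspaces $E_1,\dots,E_m\subset\mathbb R^n$ of dimension at most two. Then*

$$\Pr\Big[\sum_p\operatorname{dist}(a_{pp},E_p)^2\le\frac{mn}{40}\Big]\le e^{-mn/10}.$$

Let $\mathcal E$ be the event that $\|a_{qp}\|\le2\sqrt n$ for all $q,p$. For $n\ge8(m+2)$, Gaussian concentration gives

$$\Pr[\mathcal E^c]\le m^2e^{-n/2}\le e^{-12}. \tag{3}$$

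We now define the adversary. Let $\mathcal K$ be a ball centered at the origin, with $n\ge8(\chi+3)$. Put

$$m=\lfloor\chi\rfloor+1,\qquad B=\min\{T,\,1+\lfloor m/(4k)\rfloor\},\qquad J=\lfloor T/B\rfloor .$$

Then $n\ge8(m+2)$, $\frac15\min\{T,\kappa\}\le B\le\kappa$, and $J\ge T/(2B)$.

Form $\lfloor N/m\rfloor$ disjoint groups of $m$ players. They contain at least half of the players. Any remaining player receives the loss $\frac\alpha2\|x^p\|^2$ and has nonnegative regret. Divide the first $JB$ rounds into $J$ blocks of length $B$.

The construction uses a scale $G_0\le G$ and numbers $\tau_b>0$, which are chosen in the two theorems. Start with $c_0^p=0$. For each group and each block $b$, do the following.

1. Draw a fresh Gaussian matrix $A$, conditioned on $\mathcal E$.
2. In round $t$ of the block, let $P_t^p$ be the orthogonal projection onto $\operatorname{span}(x_t^p,c_{b-1}^p)^\perp$. Give each member $q$ of the group the loss
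$$f_t^q(x)=\frac{G_0}{2\sqrt n}\sum_{p\text{ in the group}}\langle a_{qp},P_t^px^p\rangle+\frac\alpha2\|x^q-c_{b-1}^q\|^2 . \tag{4}$$
3. At the end of the block, set $c_b^p=c_{b-1}^p-\tau_bs_b^p$, where
$$s_b^p=\sum_{t\text{ in block }b}g_t^p,\qquad g_t^p=\frac{G_0}{2\sqrt n}P_t^pa_{pp}.$$

In any rounds after the last block, the loss is $\frac\alpha2\|x^q-c_J^q\|^2$.

Each decision affects at most $m-1\le\chi$ other losses, each with Lipschitz constant at most $G_0$. So the crosstalk condition in (1) holds. Since $P_t^px_t^p=0$ for every $p$, we also have

$$f_t^p(u,x_t^{-p})=\langle g_t^p,u\rangle+\frac\alpha2\|u-c_{b-1}^p\|^2,\qquad g_t^p\perp x_t^p,\qquad s_b^p\perp c_{b-1}^p . \tag{5}$$

**Lemma 5.** *For every quantum algorithm with $k$ queries per round, every group and every block $b$,*

$$\mathbb E\,\frac1m\sum_{p\text{ in the group}}\|s_b^p\|\ge\frac{G_0B}{320}.$$

### 2.3 Analysis for general convex loss functions

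**Theorem 1.** *Assume (1), and let $\kappa=1+\chi/k$.*

*(a) Algorithm 1, with $\eta_t=1/\sqrt{\kappa T}$ in the rescaled units, gives $\mathbb ER^p=O(DG\min\{T,\sqrt{\kappa T}\})$ for every player, against every completely adaptive adversary.*

*(b) Let $\mathcal K$ be a Euclidean ball with $n\ge8(\chi+3)$. There is a randomized completely adaptive adversary with linear losses against which every quantum algorithm with $k$ queries per round has $\mathbb E\bar R=\Omega(DG\min\{T,\sqrt{\kappa T}\})$.*

*Proof.* (a) Fix a player, omit its index, and put $\nu_t=\bar g_t-\tilde g_t$. The $\nu_t$ are martingale differences. Lemma 1 gives $\mathbb E\|\nu_t\|^2\le2\kappa$ and $\mathbb E\|\tilde g_t\|^2\le6\kappa$. Since projection is nonexpansive,

$$\langle\tilde g_t,x_t-u\rangle\le\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_t}2\|\tilde g_t\|^2 . \tag{6}$$

Sum this with $\eta_t=\eta$, apply Lemma 1, and use $\|x_1-u\|\le1$. We obtain

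$$R\le\frac1{2\eta}+\frac\eta2\sum_t\|\tilde g_t\|^2+\sum_t\langle\nu_t,x_t-x_1\rangle+\Big\|\sum_t\nu_t\Big\|+5 .$$

The third term has mean zero, and the fourth has mean at most $\sqrt{2\kappa T}$. Hence $\mathbb ER\le5\sqrt{\kappa T}+5$. The bound $R\le T$ always holds.

(b) Use the adversary with $\alpha=0$, $G_0=G$ and $\tau_b=1$. By (5), a player in a group suffers zero loss, and its gradients sum to $-c_J^p$. The orthogonality in (5) and Cauchy–Schwarz give

$$R^p=\frac D2\|c_J^p\|=\frac D2\Big(\sum_b\|s_b^p\|^2\Big)^{1/2}\ge\frac D{2\sqrt J}\sum_b\|s_b^p\| .$$

By Lemma 5,

$$\mathbb E\bar R\ge\frac{DGB\sqrt J}{1280}=\Omega(DG\sqrt{BT}).$$

The bound $B\ge\frac15\min\{T,\kappa\}$ completes the proof. ∎

Lemma 4 also separates the two oracles in a single fixed game. In the game below, one first-order query reveals every player's dominant strategy.

**Corollary 1.** *Let $\mathcal K$ be a ball with $n\ge8(N+2)$. There is a distribution over linear games satisfying (1) with $\chi=N-1$ that has the following property. Any algorithm making at most $N/4$ quantum queries outputs, with probability at least $1-2e^{-Nn/10}$, a profile at which the average gain from a best response exceeds $DG/640$.*

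*Proof.* Take $m=N$ and $f(x)=GAx/(2\sqrt n)$, with $A$ conditioned on $\mathcal E$. For the output $x$, let $\Pi_p$ project onto $E_p=\operatorname{span}(x^p)$. Player $p$ can gain at least

$$\frac{DG}{4\sqrt n}\big(\|a_{pp}\|-\|\Pi_pa_{pp}\|\big)\ge\frac{DG}{16n}\operatorname{dist}(a_{pp},E_p)^2 .$$

Apply Lemma 4 and (3). ∎

### 2.4 Analysis for $\alpha$-strongly convex loss functions

**Theorem 2.** *Assume (1), let $T\ge2$, and let each $f_t^p$ be $\alpha$-strongly convex in $x^p$.*

*(a) Algorithm 1, with $\eta_t=2/(\alpha t)$, gives $\mathbb ER^p=O(\kappa\alpha^{-1}G^2\log T)$ for every player, against every completely adaptive adversary.*

*(b) Let $\mathcal K$ be the ball of radius $G/(4\alpha)$, with $n\ge8(\chi+3)$ and $T\ge\kappa^2$. There is a randomized completely adaptive adversary against which every quantum algorithm with $k$ queries per round has $\mathbb E\bar R=\Omega(\kappa\alpha^{-1}G^2\log T)$.*

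*Proof.* (a) Keep the notation of the proof of Theorem 1(a). Summing (6) now gives

$$\sum_t\Big(\langle\tilde g_t,x_t-u\rangle-\frac\alpha4\|x_t-u\|^2\Big)\le\sum_t\frac{\|\tilde g_t\|^2}{\alpha t}. \tag{7}$$

Define $\lambda_t(u)=\langle\nu_t,u-x_t\rangle+\frac\alpha4\|u-x_t\|^2$. By Lemma 1, the regret against $u$ is at most the left side of (7) plus $5-\sum_t\lambda_t(u)$.

To control the last sum uniformly in $u$, run an auxiliary projected gradient descent $u_t$ on the functions $\lambda_t$. Use the same step sizes and start at $u_1=x_1$. The same calculation as for (7) gives

$$-\sum_t\lambda_t(u)\le-\sum_t\lambda_t(u_t)+\sum_t\frac{\|\nabla\lambda_t(u_t)\|^2}{\alpha t}.$$

Both $u_t$ and $x_t$ are determined before $\nu_t$, so $\mathbb E\lambda_t(u_t)\ge0$. Also $\|\nabla\lambda_t(u_t)\|\le\|\nu_t\|+1$. Therefore $\mathbb ER\le5+12\kappa(1+\ln T)/\alpha$. Since $\alpha\le2$ in these units, undoing the rescaling proves (a).

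(b) Use the adversary with $G_0=G/8$ and $\tau_b=1/(\alpha bB)$. By (5) and $\|s_j^p\|\le G_0B$,

$$\|c_b^p\|^2\le\sum_{j\le b}\frac{G_0^2}{\alpha^2j^2}\le\frac{2G_0^2}{\alpha^2}.$$

Thus $c_b^p\in\mathcal K$. It follows that $G_{pp}\le G/8+G/2$, so the losses satisfy (1).

By (5), each player's incurred loss is nonnegative. Its total loss at a fixed $u$ during block $b$ is

$$\langle s_b^p,u-c_{b-1}^p\rangle+\frac{\alpha B}2\|u-c_{b-1}^p\|^2 .$$

Completing the square inductively, the total over the first $b$ blocks is

$$\frac{\alpha bB}2\|u-c_b^p\|^2-\sum_{j\le b}\frac{\|s_j^p\|^2}{2\alpha jB}.$$

Take $u=c_J^p$, which has zero loss in any remaining rounds. Lemma 5 and Jensen's inequality give

$$\mathbb E\bar R\ge\frac12\sum_{b=1}^J\frac{(G_0B/320)^2}{2\alpha bB}=\Omega\Big(\frac{G^2B}\alpha\ln(J+1)\Big).$$

Since $T\ge\kappa^2$, we have $\kappa/5\le B\le\kappa$ and $J+1\ge\sqrt T$. This proves (b). ∎

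## 3. Online convex optimization with shared classical zeroth-order oracles

A classical query submits one point $x\in\mathcal K^N$ and receives $f_t(x)\in\mathbb R^N$. For the upper bound, all players use the two-point estimator of [11] simultaneously. For the lower bound, the adversary of Section 2.2 can use longer blocks.

**Theorem 3.** *Let $k\ge2$ and $n\ge8(\chi+3)$. With $k$ classical queries per round, the upper and lower bounds of Theorems 1 and 2 hold for $\mathbb E\bar R$, with $\kappa$ replaced throughout by $\kappa_c=1+n(1+\chi)/k$.*

For $N=1$ and convex losses this recovers the known rate [10,11].

The classical and quantum estimators are disturbed in opposite ways. The variance of the classical one is governed by $\sum_qG_{pq}^2$, the influence that player $p$ receives. The variance of the quantum one is governed by $\sum_qG_{qp}^2$, the influence that player $p$ exerts.

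## 4. Conclusion

In dimension $n\ge8(\chi+3)$, against a completely adaptive adversary, a shared quantum zeroth-order oracle matches first-order regret exactly when $k=\Omega(1+\chi)$. So the constant query count of [5] extends to any number of players with bounded crosstalk. It cannot extend to general games, even with central control and arbitrarily high precision.

Two questions remain open. The first concerns low dimension. For $n\ge24$ our lower bounds hold with $\chi$ replaced by $\min\{\chi,n/8-3\}$, which leaves a gap when $n\ll\chi$. The second concerns weaker adversaries. Corollary 1 applies to a fixed game, but our full regret lower bounds use adaptivity, and we do not determine the optimal rate against an oblivious adversary.

## Appendix A. Notations and definitions

The profile $(u,x^{-p})$ is $x$ with its $p$th decision replaced by $u$. Vector norms are Euclidean. For matrices, $\langle Z,M\rangle=\sum_{ij}Z_{ij}M_{ij}$, without complex conjugation. A function is $\alpha$-strongly convex if it remains convex after subtracting $\frac\alpha2\|\cdot\|^2$. All implied constants are absolute.

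We use the following standard facts.

**Eckart–Young theorem.** The quantity $\delta_\ell(Z)^2$ is the sum of the squared singular values of $Z$, omitting the $\ell$ largest.

**Segal–Bargmann transform** [20,21]. Let $M$ be a standard real Gaussian $m\times m$ matrix. For square-integrable $\psi$, the function

$$(\mathcal B\psi)(Z)=\mathbb E\big[\psi(M)e^{\langle Z,M\rangle-\langle Z,Z\rangle/2}\big]$$

is entire. The map $\mathcal B$ is an isometry into $L^2(\mu)$. It sends Hermite polynomials to monomials.

**Concentration.** A standard Gaussian $a\in\mathbb R^n$ satisfies $\Pr[\|a\|>2\sqrt n]\le e^{-n/2}$. A function of independent uniform unit vectors in $\mathbb R^n$ that is $L_q$-Lipschitz in the $q$th vector has variance at most $\sum_qL_q^2/(n-1)$. This is the tensorized Poincaré inequality on the sphere.

## Appendix B. Proofs of lemmas and theorems

### Proof of Lemma 1

Consider one call, first with exact arithmetic. Omit $t$ from the losses, and put $F=\sum_q\sigma_qf^q$ and $C=\prod_qC_t^q$. The joint state of the grid registers after the call is

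$$\Psi(z)=L^{-Nn/2}e^{i\theta F(y+hz)/h}.$$

For uniform $z$, the point $x=y+hz$ is uniform on $C$ and independent of the signs.

Fix coordinate $j$ of player $p$, with unit vector $e$ and partial derivative $\partial$. Define $\Delta\phi(x)=(\phi(x+he)-\phi(x))/h$ if $x+he\in C$, and $\Delta\phi(x)=0$ otherwise. The second case has probability $1/L$. Writing a difference quotient as an average of derivatives along its segment gives

$$|\mathbb E\Delta f^q-\mathbb E\partial f^q|\le\frac1L,\qquad\mathbb E(\Delta f^q)^2\le\mathbb E(\partial f^q)^2 . \tag{8}$$

The Fourier measurement diagonalizes the cyclic shift $(S\Psi)(z)=\Psi(z+e)$. Put $\beta=2\pi w_j/L$. Conditional on the signs and on $y$, the mean of $e^{i\beta}$ is $\langle\Psi|S|\Psi\rangle$. Separate the terms in which the shift wraps around, and use $\sin^2\beta\le2-2\cos\beta$. This gives

$$|\mathbb E[\sigma_p\sin\beta]-\mathbb E[\sigma_p\sin(\theta\Delta F)]|\le\frac1L,\qquad\mathbb E\sin^2\beta\le\theta^2\mathbb E(\Delta F)^2+\frac4L .$$

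We have $|\Delta F|\le N$. Averaging over the signs gives

$$\mathbb E[\sigma_p\Delta F]=\mathbb E\Delta f^p,\qquad\mathbb E(\Delta F)^2=\sum_q\mathbb E(\Delta f^q)^2 .$$

Together with (8), (1) and $|\sin s-s|\le|s|^3/6$, these imply

$$|\mathbb E\hat g_j-\mathbb E\partial f^p|\le\frac{\theta^2N^3}6+\frac2{\theta L}\le\frac1{2nT},\qquad\mathbb E\|\hat g\|^2\le\sum_qG_{qp}^2+\frac{4n}{\theta^2L}\le\frac32+\chi .$$

As the word length grows, the rounded state converges to $\Psi$ up to a global phase, uniformly over admissible losses. The estimator is bounded. So a sufficiently long word gives

$$\|\bar g_t^p-\mathbb E\nabla_pf^p(x)\|\le\frac1T,\qquad\mathbb E\|\hat g\|^2\le2+\chi .$$

Hence $\|\bar g_t^p\|\le2$, and the average of $k$ independent copies has variance at most $(2+\chi)/k\le2\kappa$.

Finally, apply strong convexity at a point $x\in C$ where $f^p$ is differentiable in $x^p$, and move each $x^q$ to $x_t^q$. The two function values change by at most $(2N-1)r$ in total. The linear term changes by at most $r$, and the quadratic term by at most $\alpha r\le2r$. Thus

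$$f^p(u,x_t^{-p})\ge f^p(x_t)+\langle\nabla_pf^p(x),u-x_t^p\rangle+\frac\alpha2\|u-x_t^p\|^2-\frac4T . \tag{9}$$

Average over $x$ and use the bias bound. ∎

### Proof of Lemma 2

Put $\omega(Z)=e^{\delta_\ell(Z)^2/2}$. Since $\omega(Z)\le e^{\|Z\|_F^2/2}$, polynomials are square-integrable for $\omega\,d\mu$. Both $\mu$ and $\omega$ are invariant under $Z\mapsto ZU$ for unitary $U$.

Expand $\Phi=\sum_j\Phi_j$ into homogeneous polynomials. The average of $|\Phi(e^{is}Z)|^2$ over $s\in[0,2\pi]$ is $\sum_j|\Phi_j(Z)|^2$. So it suffices to prove the inequality for each $\Phi_j$.

The polynomial $\Phi_j$ lies in the finite-dimensional space

$$W=\operatorname{span}\{Z\mapsto H(ZX):\ H\text{ a homogeneous polynomial of degree }j,\ X\in\mathbb C^{m\times\ell}\}.$$

Assume $W\ne\{0\}$. Let $\Lambda$ be the maximum of $\int|\Theta|^2\omega\,d\mu\big/\int|\Theta|^2d\mu$ over nonzero $\Theta\in W$. The maximizers, together with zero, form the top eigenspace $V$ of a Hermitian form. The space $W$ and both integrals are invariant under $\Theta(Z)\mapsto\Theta(ZU)$. Therefore $V$ is invariant too.

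We claim that $V$ contains a nonzero function of the first $\ell$ columns alone. Write $Z=(Z_1,Z_2)$, where $Z_1$ consists of these columns.

Take a nonzero $\Theta\in V$. Since $\Theta\in W$, it has nonzero inner product in $L^2(\mu)$ with some generator $H(ZX)$. Write $X=UY$, where $U$ is unitary and $Y$ vanishes below row $\ell$. After a unitary change of variables, which keeps $\Theta$ in $V$, we may therefore assume that this generator depends only on $Z_1$. Now average:

$$\Theta_0(Z)=\frac1{2\pi}\int_0^{2\pi}\Theta(Z_1,e^{is}Z_2)\,ds=\Theta(Z_1,0).$$

The last equality holds because $\Theta$ is a holomorphic polynomial. By invariance, $\Theta_0\in V$. The averaging leaves the inner product with the generator unchanged, so $\Theta_0\ne0$. This proves the claim.

We have $\delta_\ell(Z)\le\|Z_2\|_F$, and $Z_1,Z_2$ are independent under $\mu$. Evaluating the ratio at $\Theta_0$ gives

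$$\Lambda\le\int e^{\|Z_2\|_F^2/2}\,d\mu=2^{m(m-\ell)}\le2^{m^2}.\qquad∎$$

### Proof of Lemma 3

Multiply $A$ and $\Xi$ on the right by the same orthogonal matrix, so that $\Xi$ vanishes outside its first $m$ columns. This preserves the distribution of $A$ and the order of $\psi$. Condition on the last $d-m$ columns of $A$. As a function of the remaining square matrix $M$, $\psi$ still has order $\ell$. So it suffices to prove the case $d=m$ and then average.

In each summand $\phi(MX)$ we may take $X$ to have orthonormal columns, by changing $\phi$. Complete $X$ to an orthogonal basis and integrate out the other columns. This shows that the Segal–Bargmann transform of the summand is an entire function of $ZX$. Hence Lemma 2 applies to $\Phi=\mathcal B\psi$.

Put $\rho(Z)=\pi^{-m^2}|\Phi(Z)|^2e^{-\|Z\|_F^2}$. With $\omega$ as in the previous proof, Lemma 2 and the isometry give

$$\int\rho\,\omega\,dZ\le2^{m^2}\,\mathbb E|\psi|^2 . \tag{10}$$

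From the definition of $\mathcal B$,

$$\mathcal B\big(e^{i\langle\Xi,\cdot\rangle}\psi\big)(Z)=e^{i\langle Z,\Xi\rangle-\|\Xi\|_F^2/2}\,\Phi(Z+i\Xi).$$

The squared modulus of this function, multiplied by the density of $\mu$, equals $\rho(Z+i\Xi)$. Since $\mathcal B$ preserves inner products,

$$\Big|\mathbb E\big[|\psi|^2e^{i\langle\Xi,M\rangle}\big]\Big|\le\int\sqrt{\rho(Z)\rho(Z+i\Xi)}\,dZ . \tag{11}$$

A difference of two matrices of rank at most $\ell$ has rank at most $2\ell$. Thus $\delta_\ell(Z)+\delta_\ell(Z+i\Xi)\ge\delta_{2\ell}(\Xi)$, and so

$$\sqrt{\omega(Z)\,\omega(Z+i\Xi)}\ge e^{\delta_{2\ell}(\Xi)^2/8}.$$

Insert this into (11) and apply Cauchy–Schwarz. The right side of (11) is then at most $e^{-\delta_{2\ell}(\Xi)^2/8}\int\rho\,\omega\,dZ$, and (10) finishes the proof. ∎

### Proof of Lemma 4

Put $\ell=\lfloor m/4\rfloor$. Fix the algorithm's classical randomness and purify its initial state. Consider a sequence of measurement outcomes and a basis vector of the final state. Let $\psi(A)$ be the corresponding unnormalized amplitude.

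Expand the product of the operators applied by the algorithm. This writes $\psi$ as a finite sum of terms. Each term is a constant times a product of at most $\ell$ matrix entries of unitaries $U_i(Ax_{(i)})$. Hence $\psi$ has order $\ell$. Summed over all outcomes and basis vectors, $\sum|\psi(A)|^2=1$.

Fix one such $\psi$. Its outcomes determine $E_1,\dots,E_m$. Choose $e_p\in E_p$, and let $P_p$ project onto the orthogonal complement of $E_p-e_p$. Draw independent Gaussian vectors $v_p$ with mean zero and covariance $12P_p$. With $Y=\sum_p\operatorname{dist}(a_{pp},E_p)^2$, we have

$$e^{-6Y}=\mathbb E_v\exp\Big(i\sum_p\langle v_p,a_{pp}-e_p\rangle\Big). \tag{12}$$

Let $\Xi_v$ have $v_p$ in diagonal block $p$ and zeros elsewhere. Then $\langle\Xi_v,A\rangle=\sum_p\langle v_p,a_{pp}\rangle$. The rows of $\Xi_v$ are orthogonal, so its singular values are the $\|v_p\|$, and

$$\delta_{2\ell}(\Xi_v)^2=\min_{|I|=m-2\ell}\ \sum_{p\in I}\|v_p\|^2 .$$

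Since $P_p$ has rank at least $n-2$,

$$\mathbb Ee^{-\|v_p\|^2/8}=4^{-\operatorname{rank}(P_p)/2}\le2^{-(n-2)}.$$

There are at most $2^m$ sets $I$, each of size at least $m/2$. Multiply (12) by $|\psi|^2$, take expectations, and apply Lemma 3 for each $v$:

$$\mathbb E\big[|\psi|^2e^{-6Y}\big]\le2^{m^2+m-(n-2)m/2}\,\mathbb E|\psi|^2\le2^{-3mn/8}\,\mathbb E|\psi|^2 .$$

The last step uses $m+2\le n/8$. Summing over all amplitudes gives $\mathbb Ee^{-6Y}\le2^{-3mn/8}$ for the algorithm's output. By Markov's inequality,

$$\Pr[Y\le mn/40]\le e^{3mn/20}\,2^{-3mn/8}\le e^{-mn/10}.\qquad∎$$

### Proof of Lemma 5

Condition on all matrices and measurement outcomes from earlier blocks, and on the other groups' matrices in the present block. Then the vectors $c_{b-1}^p$ are fixed. The players' quantum memory at the start of the block is independent of the group's new matrix $A$.

Once $x_t$ has been played, the projections $P_t^p$ are known. By (4), a query at $x$ depends on $A$ only through $A\tilde x$, where $\tilde x=(P_t^px^p)_p$. So it is a query of the form (2) to $A$.

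Before any decision $x_t$ in the block, at most $(B-1)k\le m/4$ such queries have been made. Apply Lemma 4 to the algorithm that stops at this decision and outputs $E_p=\operatorname{span}(x_t^p,c_{b-1}^p)$. By (3), conditioning on $\mathcal E$ at most doubles probabilities. Since $n\ge24$, we have $2e^{-mn/10}\le\frac12$. Therefore, under the adversary's distribution,

$$\mathbb E\sum_p\|P_t^pa_{pp}\|^2\ge\frac{mn}{80}. \tag{13}$$

On $\mathcal E$,

$$\|s_b^p\|\ge\frac{\langle s_b^p,a_{pp}\rangle}{2\sqrt n}=\frac{G_0}{4n}\sum_{t\text{ in block }b}\|P_t^pa_{pp}\|^2 .$$

Average over $p$ and apply (13) to each of the $B$ rounds. ∎

### Proof of Theorem 3

*Upper bounds.* Rescale as in Section 2.1. In each round choose a ball inside $C_t^p$, with center $y^p$ and common radius $\epsilon$. The players draw independent uniform unit vectors $u^p$ and query $y\pm\epsilon u$. Player $p$ records

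$$\hat g^p=\frac n{2\epsilon}\big(f_t^p(y+\epsilon u)-f_t^p(y-\epsilon u)\big)u^p .$$

By the divergence theorem, $\mathbb E\hat g^p$ is an average of $\nabla_pf_t^p$ over points of $\prod_qC_t^q$. So it has norm at most one, and (9) holds with it in place of the gradient. The two queried values have the same mean, so the Poincaré inequality gives

$$\mathbb E\|\hat g^p\|^2\le\frac{n^2}{\epsilon^2}\operatorname{Var}f_t^p(y+\epsilon u)\le2n\sum_qG_{pq}^2 .$$

Average $\lfloor k/2\rfloor$ independent copies. By (1), the resulting variance, averaged over the players, is at most $6n(1+\chi)/k$. The regret estimates in Theorems 1(a) and 2(a) can be averaged over the players, using Jensen's inequality for the term $\|\sum_t\nu_t\|$. With $\kappa_c$ in place of $\kappa$, they give the stated upper bounds.

*Lower bounds.* Use the adversary of Section 2.2 with $B=\min\{T,\,1+\lfloor mn/(4k)\rfloor\}$. Then $\frac19\min\{T,\kappa_c\}\le B\le\kappa_c$. It suffices to prove (13) for this $B$, since the rest of Lemma 5 and the proofs of Theorems 1(b) and 2(b) then apply as before.

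Condition as in Lemma 5, fix the players' randomness, and first let $A$ be an unconditioned Gaussian matrix. Reveal the exact products $A\tilde x$ for the at most $mn/4$ queries made in the block before $x_t$. Let $\Pi$ project onto the span of these query vectors.

By induction on the queries, each row of $A$ is conditionally Gaussian with covariance $I-\Pi$. Let $\Pi_{pp}$ be the $p$th diagonal block of $\Pi$, and put $Y=\sum_p\|P_t^pa_{pp}\|^2$. Then

$$\mathbb EY\ge\mathbb E\sum_p\operatorname{tr}\big(P_t^p(I-\Pi_{pp})\big)\ge m(n-2)-\frac{mn}4\ge\frac{2mn}3 .$$

Also $Y\le\sum_p\|a_{pp}\|^2$, so $\mathbb EY^2\le2(mn)^2$. By (3) and Cauchy–Schwarz,

$$\mathbb E[Y\mid\mathcal E]\ge\mathbb EY-\sqrt{\mathbb EY^2\,\Pr[\mathcal E^c]}\ge\frac{mn}2 .$$

This implies (13). ∎
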